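\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimal Barriers on Some Asymmetric Semi-Homogeneous Convex Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Motivated by recent reductions of the Monge--Amp\`ere equation on semi-homogeneous cones in $\mathbb R^4$, we ask how far the canonical barrier on cones $-\alpha h(x)\le w\le\beta h(x)$ can be improved. Let $\rho=\alpha/\beta\le1$. In dimension at least three, every logarithmically homogeneous self-concordant barrier has parameter at least the root $\nu\in[2,3)$ of $(\nu-1)(3-\nu)^2=\rho(2\nu-3)^2$. An elementary barrier attains this bound when $h^2$ is a Lorentz form. For the other mixed-power cones in $\mathbb R^4$, and for power cones in dimension at least four with exponents at most $\frac12$, we find the exact threshold on $\rho$ down to which the optimal parameter keeps its value at $\rho=1$. We construct optimal barriers on this whole range. Whenever $\rho<1$, the optimal barriers obtained in $\mathbb R^4$ strictly improve on every multiple of the canonical barrier.

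\keywords{Convex cones \and Barrier parameter \and Conic optimization \and Canonical barrier}
\end{abstract}

\section{Introduction}

The iteration bound of an interior-point method grows with the parameter of the barrier it uses. On every proper convex cone, the solution of $\det F''=e^{2F}$ is a barrier with parameter equal to the dimension \cite{Canonical,Fox}. This is the \textit{canonical barrier}. On semi-homogeneous cones it is governed by an ordinary differential equation (ODE), see \cite{Analytic} for $\mathbb R^3$ and \cite{Source,Classification} for $\mathbb R^4$. Two of the six families in \cite{Source}, the asymmetric power and mixed-power cones, have the form
\begin{equation}\label{eq:cone}
K=\{(x,w):\ x\in B,\ -\alpha h(x)\le w\le\beta h(x)\},\qquad \alpha,\beta>0.
\end{equation}
Here $B\subset\mathbb R^n$, $n\ge2$, is a proper cone, and $h$ is continuous, concave and homogeneous of degree one on $B$, and positive on $B^\circ$. After reflecting $w$ we may assume $\rho=\alpha/\beta\le1$. For given $h$, this ratio determines $K$ up to isomorphism.

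Earlier work on the parameter concerns $\rho=1$. Power cones in $\mathbb R^{n+1}$ have explicit barriers with parameter $n+1$ \cite{RoyXiao}. Zhang, Fu and Dai \cite{ZFD} proved that for $n=2$ the optimum is $3/(1+\mu)$, where $\mu$ is the smaller exponent, improving the lower bound of \cite{Lower}. Pirau and Hildebrand \cite{PH} extended their method to general cones. Applied to the $w$-fibres of \eqref{eq:cone}, the resulting bounds involve only the width $(\alpha+\beta)h$ and do not detect $\rho$.

In this paper we study the dependence on $\rho$. A maximum principle gives a sharp lower bound for the class \eqref{eq:cone}. For the two families above, we find when asymmetry can be added without exceeding the parameters $n$ and $3/(1+\mu)$, respectively. The lower bounds assume no symmetry of the barrier. The matching barriers use the ansatz $F=F_0+\phi(t)$ of \cite{Analytic,Source}, with different weights in $F_0$ and a different $\phi$.

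\section{Preliminaries}\label{sec:prelim}

A \textit{barrier with parameter} $\nu$ on a proper cone $K$ is a $C^3$ function $F:K^\circ\to\mathbb R$ that tends to $+\infty$ at $\partial K$ and satisfies
\[
F''\succ0,\qquad F(\tau X)=F(X)-\nu\log\tau,\qquad |F'''[v,v,v]|\le2F''[v,v]^{3/2}.
\]
The infimum of these parameters is denoted by $\nu(K)$. It is at least $2$ if $\dim K\ge2$. At a point $X\in K^\circ$ put
\[
Y=-F',\quad \ip uv=F''[u,v],\quad Q(v)=|v|^2=\ip vv,\quad C=-\tfrac12F''',
\]
and write $C(v)=C(v,v,v)$, $\hat v=v/|v|$. Homogeneity gives
\begin{equation}\label{eq:hom}
\ip X\cdot=Y,\qquad |X|^2=\nu,\qquad C(X,u,v)=\ip uv.
\end{equation}
The estimate for recession directions and the Dikin ellipsoid property \cite[Ch.~2]{NN} give, respectively, the two cases of
\begin{equation}\label{eq:dikin}
|u|\le\ip Xu\qquad\text{if } u\in K\ \text{ or }\ \ip u\cdot\in K^*.
\end{equation}
Let $\kappa=(\nu-2)/\sqrt{\nu(\nu-1)}$. For a logarithmically homogeneous $F$ with $F''\succ0$ and $\nu\ge2$, self-concordance is equivalent to $|C(v)|\le\kappa|v|^3$ for $v\perp X$ \cite[Theorem~2]{Projective}. By Banach's theorem \cite{Banach}, it is also equivalent to
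\begin{equation}\label{eq:proj}
|C(u,v,v')|\le\kappa\,|u|\,|v|\,|v'|\qquad\text{for } u,v,v'\perp X.
\end{equation}

If $|u|<1$, then $X\pm u\in K$. If $X\pm u\in K$, then $|u|\le\nu$ by \eqref{eq:dikin}. Thus for fixed $K,X$ and bounded $\nu$ the inner products lie in a compact set of positive definite forms. Every sequence of barriers with bounded parameters therefore has subsequential \textit{limit data} $(\nu,Q,C)$ at $X$, and these satisfy \eqref{eq:hom}--\eqref{eq:proj}.

We shall verify self-concordance by the following test. It is a form of the known link between cubic inequalities and hyperbolic cubics, see \cite{Saunderson}.

\begin{lemma}\label{lem:ray}
Let $Q$ be a quadratic and $C$ a cubic form. If every ray from the origin contains a point where $P=1-3Q+2C\le0$, then $Q\succ0$ and $|C|\le Q^{3/2}$.
\end{lemma}
\begin{proof}
Given $v\ne0$, choose its sign so that $C(v)\ge0$ and its length so that $P(v)\le0$. Then $3Q\ge1+2C\ge3C^{2/3}$. \qed
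\end{proof}

Finally, suppose $\tilde F(X,y)=F(X)+G(X)\|y\|^2+O(\|y\|^4)$ with $G>0$. At $y=0$ and in the direction $(v,v_y)$, the forms of $\tilde F$ are
\begin{equation}\label{eq:ext}
\tilde Q=Q(v)+\eta^2,\qquad \tilde C=C(v)+3b(v)\eta^2,
\end{equation}
where $\eta^2=2G\|v_y\|^2$ and $b=-\frac12\,d\log G$.

\section{Cone Families and Main Results}

We consider three instances of \eqref{eq:cone}.
\begin{enumerate}
\item The cones with a \textit{Lorentz base}, where $B=\{x_1\ge\|\bar x\|\}$ and $h=\sqrt{x_1^2-\|\bar x\|^2}$.
\item The \textit{asymmetric power cones} $K_{\bl,\rho}$, where $B=\mathbb R^n_+$, $h=\prod x_i^{\lambda_i}$, $\lambda_i>0$, and $\sum\lambda_i=1$. The family in \cite{Source} has $n=3$.
\item The \textit{asymmetric mixed-power cones} $K^N_{\gamma,\rho}\subset\mathbb R^4$, $0<\gamma<2$, where
\[
\Delta=2xz-y^2,\qquad B=\{x,z,\Delta\ge0\},\qquad h=(\Delta/z)^{\gamma/2}z^{1-\gamma/2}.
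\]
For $\gamma=1$ they have a Lorentz base. The section $y=0$ is an asymmetric power cone with $n=2$.
\end{enumerate}

\begin{theorem}\label{th:1}
Let $\nu_*(\rho)$ be the unique root in $[2,3)$ of
\[
(\nu-1)(3-\nu)^2=\rho\,(2\nu-3)^2.
\]
Every cone \eqref{eq:cone} satisfies $\nu(K)\ge\nu_*(\rho)$. For a Lorentz base, in particular for $K^N_{1,\rho}$, equality holds and an optimal barrier is
\begin{equation}\label{eq:egg}
F=-\log(\alpha h+w)-(\nu_*(\rho)-1)\log(\beta h-w).
\end{equation}
\end{theorem}

\begin{theorem}\label{th:2}
Let $n\ge3$. Then $\nu(K_{\bl,\rho})\ge n$, with equality if and only if $\max\lambda_i\le\frac12$ and $\rho\ge\rho_*$, where
\[
\rho_*=\prod_{i}\Big(\frac{p_i}{1-p_i}\Big)^{\lambda_i}\ \text{ if }\max\lambda_i<\tfrac12,\qquad
\rho_*=\prod_{i\ne j}(2\lambda_i)^{\lambda_i}\ \text{ if }\lambda_j=\tfrac12.
\]
Here $p$ is any positive probability vector with $p_i(1-p_i)$ proportional to $\lambda_i$. Such a vector exists, $\rho_*<1$, and in the case of equality the infimum is attained.
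\end{theorem}

\begin{theorem}\label{th:3}
Let $\gamma\ne1$, and let $\lambda>\mu$ be the numbers $\frac\gamma2$ and $1-\frac\gamma2$. Then $\nu(K^N_{\gamma,\rho})\ge3/(1+\mu)$, with equality if and only if
\[
\rho\ge\rho_*=\Big(\frac{1+\mu}{\lambda}\Big)^{\lambda}\Big(\frac{\mu}{1+\lambda}\Big)^{\mu}.
\]
We have $\rho_*<1$, and in the case of equality the infimum is attained. The same statements hold for the three-dimensional cone $K_{(\lambda,\mu),\rho}$.
\end{theorem}

For example, let $h=(xyz)^{1/3}$. The optimal parameter is $3$ exactly when $\rho\ge\frac12$. On the threshold cone $-h/2\le w\le h$, our construction gives the barrier $-\log(h+2w)-2\log(h-w)$.

\section{Lower Bounds}

Let $e$ be the coordinate vector of $w$. At each point let $f$ be the vector with $\ip f\cdot=w$. Thus $\ip ef=1$, and the base hyperplane $\{w=0\}$ is $f^\perp$.

\subsection{Arbitrary base}\label{sec:general}

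Let $F$ be a barrier on \eqref{eq:cone} and put $k=\sqrt{\nu-1}$. Consider the $C^2$ function
\[
\Psi=-w\,\partial_wF=w\ip eX.
\]
Since $X-we\in K$, we have $\Psi\le\nu$. Hence $A=\sup\Psi\in[0,\nu]$. Define $\theta\in[0,\pi/2]$ by $\sin^2\theta=A/\nu$.

We first find a sequence of points along which $\hat e-\hat f\to0$ and the angle between $X$ and $f^\perp$ tends to $\theta$. We also show that
\begin{equation}\label{eq:theta}
\tan\theta\le\sqrt\nu\,\kappa=k-1/k.
\end{equation}

\textbf{Case 1:} $A=0$. Every point with $w=0$ maximizes $\Psi$, so $\partial_wF=0$ on this hyperplane. Differentiating along it gives $e\perp f^\perp$. Thus $\hat e=\hat f$ and $X\in f^\perp$ at any such point, and $\theta=0$.

\textbf{Case 2:} $A>0$. We use approximate maxima, as in the Omori--Yau principle. Given $\varepsilon>0$, choose $X_0$ with $\Psi(X_0)>A-\varepsilon/4$. Maximize $\Psi(X)-\varepsilon|X-X_0|_{X_0}^2$ over $|X-X_0|_{X_0}\le\frac12$. The maximizer $X$ is interior, and the norms at $X$ and $X_0$ differ by a factor of at most two. Therefore, at $X$,
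\[
\Psi>A-\varepsilon/4,\qquad |\Psi'|\le2\varepsilon,\qquad \Psi''\preceq8\varepsilon F''.
\]
Put $g=we$ and $\tilde g=\ip eXf$. Direct differentiation gives
\[
\Psi'=\ip{\tilde g-g}\cdot,\quad \ip g{\tilde g}=\ip gX=\Psi,\quad \Psi''[u,u]=2C(g,u,u)\ \ (u\perp f).
\]
Let $\varepsilon\to0$ and pass to a subsequential limit in orthonormal frames. Then $g=\tilde g$, $|g|^2=\ip gX=A$, and $C(g,u,u)\le0$ for $u\perp g$. This proves the claims about the sequence. Write $g=(A/\nu)X+v$, so that $v\perp X$ and $|v|^2=A(\nu-A)/\nu$. By \eqref{eq:hom},
\begin{equation}\label{eq:max}
A/\nu\le-C(v,u,u)\qquad\text{for all unit vectors } u\perp X,g.
\end{equation}
Such a vector exists because $n\ge2$. Now \eqref{eq:proj} gives $A/\nu\le\kappa|v|$, which is \eqref{eq:theta}.

We next bring in $\alpha$ and $\beta$. At each point of the sequence, let $x$ maximize $h$ over the unit vectors of $B\subset f^\perp$. For $x'\in B$ and $\tau>0$ we have
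\[
h(x)+\tau h(x')\le h(x+\tau x')\le h(x)|x+\tau x'|,
\]
and hence $h(x')\le h(x)\ip x{x'}$. It follows that the functional
\[
x'+we\mapsto\ip x{x'}+w/(\alpha h(x))
\]
lies in $K^*$. It is represented by $x+m'\hat f$, and also $x+m\hat e\in K$, where
\[
m=\beta h(x)|e|,\qquad m'=\Big(\frac1{\alpha h(x)}-\ip xe\Big)|f|.
\]
By \eqref{eq:dikin}, both vectors make an angle of at most $\arctan k$ with $X$. Comparing their angles with $f^\perp$ to that of $X$, we get
\[
\arctan m,\ \arctan m'\le\theta+\arctan k+o(1).
\]
Suppose $\theta+\arctan k<\pi/2$. Then $m$ is bounded. Since $|e||f|\to1$ and $\ip xe|f|\to0$, we have $mm'\to1/\rho$. Consequently
\begin{equation}\label{eq:cot}
\sqrt\rho\ge\cot(\theta+\arctan k).
\end{equation}
This inequality is trivial when $\theta+\arctan k\ge\pi/2$. Inserting \eqref{eq:theta} yields
\[
\sqrt\rho\ge\cot\big(\arctan(k-1/k)+\arctan k\big)=\frac{\sqrt{\nu-1}\,(3-\nu)}{2\nu-3}.
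\]
The right-hand side decreases strictly from $1$ to $0$ on $[2,3]$. Hence $\nu\ge\nu_*(\rho)$.

\subsection{Asymmetric power cone}\label{sec:lowpower}

In this and the next subsection we work at $X=(1,\dots,1,0)$.

\begin{lemma}\label{lem:diag}
Suppose the form $\sum a_iv_i^2+mv_w^2$, with $a_i\ge1$, satisfies \eqref{eq:dikin} for $K_{\bl,\rho}$. Then for every positive probability vector $p$,
\begin{equation}\label{eq:R}
\rho\ge R(p)=\frac1c\prod_i\Big(\frac{p_i^2}{a_i\lambda_i}\Big)^{\lambda_i},\qquad c=1-\sum_i\frac{p_i^2}{a_i}.
\end{equation}
\end{lemma}
\begin{proof}
Apply \eqref{eq:dikin} to the point with $x_i=p_i/a_i$ and $w=\beta h(x)$. This gives $m\beta^2\prod(p_i/a_i)^{2\lambda_i}\le c$. By the AM--GM inequality, $\sum p_ix_i+\alpha^{-1}\prod(p_i/\lambda_i)^{\lambda_i}w$ is nonnegative on the cone. So \eqref{eq:dikin} also gives $m^{-1}\alpha^{-2}\prod(p_i/\lambda_i)^{2\lambda_i}\le c$. Multiply the two inequalities. \qed
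\end{proof}

We shall use vectors $p$ satisfying
\begin{equation}\label{eq:crit}
p_i(a_i-p_i)=c\lambda_ia_i,\qquad i=1,\dots,n.
\end{equation}
For them $R(p)=\prod d_i^{-\lambda_i}$, where $d_i=(a_i-p_i)/p_i$.

Take limit data with $\nu=\nu(K_{\bl,\rho})$. Let $e_i$ be the coordinate vectors and let $\ip{f_i}\cdot=x_i$. By \eqref{eq:dikin}, $|f_i|\le1$ and
\begin{equation}\label{eq:ei}
1=\ip{e_i}{f_i}\le|e_i||f_i|\le|e_i|\le\ip X{e_i}.
\end{equation}
Summing gives the classical bound $\nu\ge n$. If $\nu=n$, then $e_i=f_i$ for all $i$. So Lemma~\ref{lem:diag} applies with $a_i=1$, and $\rho\ge\sup R$. There are three cases.

If $\lambda_j>\frac12$, take $p_j=1-\varepsilon$ and the other entries proportional to $\lambda_i$. Then $R(p)$ has order $\varepsilon^{1-2\lambda_j}\to\infty$, so $\nu=n$ is impossible. If $\lambda_j=\frac12$, the same choice gives $R(p)\to\prod_{i\ne j}(2\lambda_i)^{\lambda_i}=\rho_*<1$.

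If all $\lambda_i<\frac12$, then $R=O((1-p_j)^{1-2\lambda_j})$ near the $j$-th vertex, and $R$ tends to zero on the whole boundary of the simplex. At an interior maximum $\lambda_i/p_i+p_i/c=1/c$, which is \eqref{eq:crit}. For any solution of \eqref{eq:crit} we have $R(p)=\rho_*$, and since $p_i+p_j<1$,
\[
c\log\rho_*=\sum_{i<j}p_ip_j\log\frac{p_ip_j}{(1-p_i)(1-p_j)}<0.
\]
This proves necessity in Theorem~\ref{th:2}.

\subsection{Asymmetric mixed-power cone}\label{sec:lowmixed}

By restriction to $y=0$, it suffices to treat $K=K_{(\lambda,\mu),\rho}$. The bound $3/(1+\mu)$ is obtained by the idea of \cite{ZFD}. We need its equality case.

Diagonal automorphisms move the points $(1,e^\tau,0)$ to $X$. By the compactness in Section~\ref{sec:prelim}, $\log(|f|/h)$ is therefore bounded along this curve for any barrier. Its derivative $C(x_2e_2,\hat f,\hat f)-\mu$ must come arbitrarily close to zero. Move such points to $X$ and let the parameter tend to $\nu(K)$. We obtain limit data with $\nu=\nu(K)$ and $C(e_2,\hat f,\hat f)=\mu$.

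Put $a_i=\ip X{e_i}\ge1$ and $v=e_2-(a_2/\nu)X$. Then $v,f\perp X$, and $|v|^2\le a_2^2(\nu-1)/\nu$ by \eqref{eq:dikin}. Hence \eqref{eq:proj} gives
\[
a_2/\nu-\mu=-C(v,\hat f,\hat f)\le a_2(\nu-2)/\nu,
\]
that is, $a_2(3-\nu)\le\mu\nu$. Thus $\nu\ge3/(1+\mu)$.

Equality forces $a_2=1$, and then $e_2=f_2$ is a unit vector by \eqref{eq:ei}. The functional $\ip{e_1}\cdot=\ip{X-e_2}\cdot$ vanishes at $e_2$ and lies in $K^*$ by \eqref{eq:dikin}. It cannot involve $w$, because $w$ is unbounded in both directions on $K\cap\{x_1=1\}$. So the inner product is diagonal. Apply Lemma~\ref{lem:diag} with
\begin{equation}\label{eq:data}
a=\Big(\frac{1+\lambda}{1+\mu},1\Big),\quad p=\Big(\frac{1+\lambda}2,\frac\mu2\Big),\quad c=\frac{1+\lambda}4,\quad d=\Big(\frac\lambda{1+\mu},\frac{1+\lambda}\mu\Big).
\end{equation}
These data satisfy \eqref{eq:crit} and give $\rho\ge\rho_*$. This proves necessity in Theorem~\ref{th:3}.

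\section{Construction of the Barriers}

\subsection{Lorentz base}

Let $\nu=\nu_*(\rho)$ and $k=\sqrt{\nu-1}$. The function \eqref{eq:egg} is logarithmically homogeneous and tends to $+\infty$ at the boundary. By Lorentz invariance it suffices to check self-concordance at $\bar x=0$.

Put $l_1=\alpha x_1+w$ and $l_2=\beta x_1-w$, and describe a direction by $u_i=dl_i/l_i$. Formula \eqref{eq:ext} applies with $G$ proportional to $(\alpha/l_1+k^2\beta/l_2)/(l_1+l_2)$. It gives
\[
\tilde Q=u_1^2+k^2u_2^2+\eta^2,\qquad \tilde C=u_1^3+k^2u_2^3+3\big(\psi u_1+(1-\psi)u_2\big)\eta^2,
\]
where
\[
2\psi=1-\frac{(\delta^2-1)\sigma}{(1+\sigma)(1+\delta^2\sigma)},\qquad \sigma=\frac{l_1}{l_2},\qquad \delta=\frac k{\sqrt\rho}=\frac{2\nu-3}{3-\nu}\ge1.
\]
Since $(1+\sigma)(1+\delta^2\sigma)\ge(1+\delta)^2\sigma$, we have $(3-\nu)/\nu\le\psi\le\frac12$.

On $X^\perp$ write $(u_1,u_2)=u\,(k,-1/k)/\sqrt\nu$. Then
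\[
\tilde Q=u^2+\eta^2,\qquad \tilde C=\kappa u^3+3b_0u\eta^2,\qquad b_0=\frac{\nu\psi-1}{k\sqrt\nu}\in\Big[-\kappa,\frac\kappa2\Big].
\]
Both $u^3-3u\eta^2$ and $u^3+\frac32u\eta^2$ have modulus at most one on the unit circle. Hence $|\tilde C|\le\kappa\tilde Q^{3/2}$ on $X^\perp$. This completes the proof of Theorem~\ref{th:1}.

\subsection{The threshold function}

Put $x_0=w$, $\lambda_0=-1$ and $a_0=p_0=0$. From now on, sums without limits run over $i=0,\dots,n$. Consider
\begin{equation}\label{eq:ansatz}
F=-\sum_{i\ge1}a_i\log x_i+\phi(t),\qquad t=\frac wh,\qquad \xi=t\,\frac{d\phi}{dt}.
\end{equation}
It is logarithmically homogeneous with $\nu=\sum a_i$, and $X_iY_i=A_i:=a_i+\lambda_i\xi$.

Let $\Lambda=\diag(\Lambda_0,\dots,\Lambda_n)$ with $\sum\lambda_i\Lambda_i=0$. The group $e^{\tau\Lambda}$ changes $F$ only by constants. Differentiating this property gives
\[
F''\Lambda X=\Lambda Y,\qquad 2C(\Lambda X,u,v)=\ip{\Lambda u}v+\ip u{\Lambda v}.
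\]
Let $X$ move along a curve transversal to the levels of $t$. Primes on quantities other than $F$ now denote derivatives along this curve. We have $F''X'=-Y'$, and a further differentiation gives $C(X')=T:=\frac12\sum(X_i'Y_i''-X_i''Y_i')$. Every direction is uniquely of the form $\Lambda X+\ell X'$, and the identities above yield
\begin{equation}\label{eq:master}
\begin{aligned}
Q&=\textstyle\sum A_i\Lambda_i^2+2\ell\sum D_i\Lambda_i+\ell^2\sum M_i,\\
C&=\textstyle\sum A_i\Lambda_i^3+3\ell\sum D_i\Lambda_i^2+3\ell^2\sum M_i\Lambda_i+\ell^3T,
\end{aligned}
\end{equation}
where $D_i=\frac12(X_i'Y_i-X_iY_i')$ and $M_i=-X_i'Y_i'$.

Now let $p$ satisfy \eqref{eq:crit}, and put $d_0=-1$. Define $\phi$ parametrically by
\begin{equation}\label{eq:ruled}
t=\frac{\sigma-1}{\prod_{i\ge1}(\sigma+d_i)^{\lambda_i}},\qquad
\phi=\sum_{i\ge1}a_i\log(\sigma+d_i)-\log\sigma,\qquad \sigma>0.
\end{equation}
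The derivative of $t$ has the sign of $\sum_{i\ge1}\lambda_i(1+d_i)/(\sigma+d_i)>0$. So $t$ increases from $-\rho_*$ to $1$, where $\rho_*=R(p)$. Since $a_i=c\lambda_i(1+d_i)^2/d_i$ and $\sum c\lambda_i/d_i=1$, differentiation gives $\xi=c(\sigma-1)^2/\sigma$. Hence on the line $X_i=\sigma+d_i$ we have $Y_i=c\lambda_i(1+1/(\sigma d_i))$.

Use this line in \eqref{eq:master}, with the derivative $\sigma\,d/d\sigma$. Then
\[
D_i=p_i+\tfrac12\lambda_i\xi,\qquad M_i=p_i-c\lambda_i,\qquad T=1.
\]
The polynomial of Lemma~\ref{lem:ray} is therefore affine in $\xi\ge0$. With $g(u)=3u^2-2u^3$ and $\delta_i=\Lambda_i+\frac12(\ell-1)$, it equals $P=P_0+2\xi\Phi$, where
\begin{equation}\label{eq:pencil}
\begin{aligned}
P_0&=1-g(\ell)-\sum_{i\ge1}\big[a_ig(\Lambda_i)+6\ell p_i\Lambda_i(1-\ell-\Lambda_i)\big],\\
\Phi&=\sum_{i\ge1}\lambda_i\delta_i^3-\Big(\sum_{i\ge1}\lambda_i\delta_i\Big)^3.
\end{aligned}
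\end{equation}
To prove $F''\succ0$ and self-concordance at all points at once, it suffices to find a compact neighbourhood $\Omega$ of the origin with $P_0\le0$ on $\partial\Omega$ and $\Phi\le0$ on $\Omega$.

\subsection{Asymmetric power cone}\label{sec:uppower}

Here $a_i=1$ for $i\ge1$. Consider the symmetric matrix
\[
Z=\diag(\Lambda_1,\dots,\Lambda_n)+\ell\sqrt p\sqrt p^{\,T},
\]
which determines $(\Lambda,\ell)$. Let $z_1\ge\dots\ge z_n$ be its eigenvalues. Computing the traces of $Z^2$ and $Z^3$ gives $P_0=1-\sum_{i\ge1}g(z_i)$. Set
\[
\Omega=\{-\tfrac12\le z_n,\ \ z_1\le1,\ \ z_1+z_2\le1\}.
\]
We have $g\ge0$ on $[-\frac12,1]$, $g(-\frac12)=g(1)=1$, and $g(u)+g(1-u)=1$. Hence $P_0\le0$ on $\partial\Omega$.

Fix a point of $\Omega$. In the rest of this subsection indices run over $1,\dots,n$. Choose $j$ with $\delta_j$ maximal, and put $q_j=0$ and $q_i=p_i/(1-p_j)$ for $i\ne j$. The trace of $Z$ on the orthonormal pair $e_j,\sqrt q$ is at most $z_1+z_2$. Thus $\Lambda_j+\sum q_i\Lambda_i+\ell\le1$, which means
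\[
\delta_i\le m:=-\textstyle\sum q_l\delta_l\qquad\text{for all } i.
\]
In particular $m\ge0$. Averaging $(\delta_i+m)^2(\delta_i-2m)\le0$ gives $\sum q_i\delta_i^3\le-m^3$.

For $i\ne j$ we have $c\le1-p_i^2-p_j^2\le2(1-p_i)(1-p_j)$. By \eqref{eq:crit} this says $q_i\le2\lambda_i$. So $\tilde q=2\bl-q$ is a probability vector, and $-\sum\lambda_i\delta_i=\frac12\sum\tilde q_i(m-\delta_i)$. Convexity of the cube on $\mathbb R_+$ now gives
\[
\Phi\le\sum\tilde q_i\Big[\frac{\delta_i^3-m^3}2+\frac{(m-\delta_i)^3}8\Big]=\frac38\sum\tilde q_i(\delta_i-m)(\delta_i+m)^2\le0.
\]

\subsection{Nonabelian models}\label{sec:upmixed}

Take $n=2$ and the data \eqref{eq:data}. Put $\omega=\lambda-\mu>0$, $\Pi=(1+\lambda)(1+\mu)<\frac94$, and
\[
L_1=-\delta_1-\delta_2,\quad L_2=-2\delta_0,\quad L_3=L_1+\omega\ell,\quad 2L_0=\omega-L_1-L_2-L_3.
\]
The functions $L_1,L_2,L_3$ are affine coordinates on the space of directions. Expanding \eqref{eq:pencil} gives the identities
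\begin{align*}
\omega^2(1+\mu)P_0&=3\Pi L_1L_2L_3-L_0^2\big(4L_0+3L_1+3L_2+3L_3\big),\\
\Phi&=-\lambda\mu(\Lambda_1-\Lambda_2)^2\big(L_1+\tfrac12L_2\big).
\end{align*}
Set
\[
\Omega=\big\{L_1,L_2,L_3\ge0,\ \ L_0^2\le\Pi\min(L_1L_2,L_2L_3,L_3L_1)\big\}.
\]
On $\Omega$ we have $3|L_0|\le\sqrt\Pi\,(\omega-2L_0)$. As $2\sqrt\Pi<3$, the set is compact. The origin has $L_1=L_2=L_3=1$ and $L_0=-(1+\mu)$, so it is interior. Clearly $\Phi\le0$ on $\Omega$. At a boundary point we may assume, by the symmetry of the first identity, that $L_0^2=\Pi L_1L_2$. Its right-hand side becomes $-L_0^2(4L_0+3L_1+3L_2)$. This is nonpositive because $4|L_0|\le6\sqrt{L_1L_2}$.

We now lift $F$ to $\mathbb R^4$. Let $\{i,j\}=\{1,2\}$ with $\lambda_i=\gamma/2$, and define $\tilde F$ by substituting $x_i=\Delta/z=2x-y^2/z$ and $x_j=z$ into \eqref{eq:ansatz}. The automorphisms
\[
(x,y,z,w)\mapsto(x+\tau y+\tfrac12\tau^2z,\ y+\tau z,\ z,\ w)
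\]
preserve $\tilde F$, so we may assume $y=0$. There \eqref{eq:ext} holds with $G=Y_i/X_j>0$ and
\begin{equation}\label{eq:b}
2b=\Lambda_1+\Lambda_2+\ell\,(X_j'/X_j-Y_i'/Y_i).
\end{equation}
For the function \eqref{eq:ruled} this becomes
\[
1-2b=L_1+\chi\ell,\qquad \chi=\frac{\sigma(d_1d_2-1)}{(\sigma+d_j)(1+\sigma d_i)}.
\]
Since $1<d_1d_2<\lambda^2/\mu^2$, we get
\[
0<\chi\le\frac{\sqrt{d_1d_2}-1}{\sqrt{d_1d_2}+1}<\omega.
\]
Thus $1-2b$ is a convex combination of $L_1$ and $L_3$. The test polynomial of $\tilde F$ is $P-3\eta^2(1-2b)$, and it is nonpositive on $\partial\Omega\times\mathbb R$. On the two rays that miss this set it equals $1-3\eta^2$. By Lemma~\ref{lem:ray}, $\tilde F$ has a positive definite Hessian and is self-concordant.

\subsection{Intermediate ratios}

To reach all $\rho\in[\rho_*,1]$, we describe $\phi$ by a function $s(\xi)$ in which self-concordance becomes a convex condition. Dots denote $\xi$-derivatives. For $\xi>0$ put
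\[
y_i=\frac{\lambda_i}{A_i},\qquad J=\sum a_iy_i,\qquad H=-\sum\lambda_iy_i=\frac J\xi>0.
\]
Given $s\in C^1[0,\infty)$ with $s(0)=0$, we require
\begin{equation}\label{eq:profile}
\frac{d\log|t|}{d\xi}=\frac H2\Big(1+\frac s\zeta\Big),\qquad \zeta=\operatorname{sign}(t)\sqrt{s^2+1/H}.
\end{equation}
With $\xi=r^2$, $r\in\mathbb R$, a solution is
\begin{equation}\label{eq:quad}
t=r\,e^{I(r)}\prod_{i\ge1}A_i^{-\lambda_i/2},\quad I(r)=\int_0^r\frac{Js\,dr}{\xi\sqrt{1/J+s^2/\xi}},\quad \frac{d\phi}{dt}=\frac\xi t.
\end{equation}
Both $I$ and $r\,dI/dr$ are $C^1$. So $t$ and $\xi/t$ are $C^2$ functions of $r$. Moreover $dt/dr>0$ because $|s/\zeta|<1$, and hence $\phi\in C^3$. The integrand is even and bounded by $J/|r|=O(|r|^{-3})$. Therefore $t$ ranges over a bounded interval $(-\alpha,\beta)$ with
\begin{equation}\label{eq:ratio}
\log\frac\beta\alpha=2I(\infty)=\int_0^\infty\frac{Hs}{|\zeta|}\,d\xi.
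\end{equation}

At a point with $t\ne0$, apply \eqref{eq:master} to the curve $X_i'=(\zeta+s)y_iX_i$. By \eqref{eq:profile} it has $\xi'=2\zeta$, so $Y_i'=(\zeta-s)y_iY_i$. Thus $D_i=s\lambda_i$ and $M_i=-\lambda_iy_i/H$. Using $s'=2\zeta\dot s$, $\zeta'=2s\dot s-\dot H/H^2$ and $\dot H=\sum\lambda_iy_i^2$, we find
\[
T=\tfrac12\sum M_i\big(\log|X_i'/Y_i'|\big)'=H(s'\zeta-s\zeta')+s\sum M_iy_i=2\dot s.
\]
Formulas \eqref{eq:master} and \eqref{eq:b} become
\begin{equation}\label{eq:linear}
\begin{aligned}
Q&=\textstyle\sum A_i\Lambda_i^2+\ell^2,\\
C&=\textstyle\sum A_i\Lambda_i^3+3s\ell\sum\lambda_i\Lambda_i^2-3\ell^2H^{-1}\sum\lambda_iy_i\Lambda_i+2\dot s\ell^3,\\
2b&=\Lambda_1+\Lambda_2+\ell\big(s(y_1+y_2)+\zeta(y_j-y_i)\big).
\end{aligned}
\end{equation}
The last line is needed only for the mixed-power cones. For fixed $\xi$, the form $Q$ is positive definite and independent of $(s,\dot s,\zeta)$, while $C$ and $b$ are affine in this triple. Hence the triples satisfying the self-concordance inequality form a convex set. Replacing $\ell$ by $-\ell$ shows that this set is centrally symmetric.

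For the function \eqref{eq:ruled} we have $\xi'=\pm\sqrt{\xi(\xi+4c)}$ and $(\log|t|)'=\frac12H\xi'-\sum y_iD_i$. So it satisfies \eqref{eq:profile} on both branches, with $s=s_*$ given by
\begin{equation}\label{eq:sstar}
\frac{s_*}{|\zeta_*|}=\frac{N}{H\sqrt{\xi(\xi+4c)}},\quad N=\sum(a_i-2p_i)y_i,\quad s_*=\frac{N\xi}{\sqrt{J\,(J^2(\xi+4c)-N^2\xi)}}.
\end{equation}
The first quotient has modulus less than one, since $d|t|/d\xi>0$ on both branches. Thus $s_*$ is smooth on $[0,\infty)$. The functions $t$ in \eqref{eq:ruled} and \eqref{eq:quad} are both differentiable in $r=\sqrt{c/\sigma}\,(\sigma-1)$ at zero, so they differ by a single positive factor. In particular, $s_*$ gives the ratio $\rho_*$.

By Sections~\ref{sec:uppower} and \ref{sec:upmixed}, the convex set contains $(s_*,\dot s_*,\pm\zeta_*)$, and hence also their negatives. It therefore contains $(\vartheta s_*,\vartheta\dot s_*,\zeta)$ whenever $0\le\vartheta\le1$ and $|\zeta|\le|\zeta_*|$. So every $s=\vartheta s_*$ gives a self-concordant function. At $t=0$ this follows by continuity, and the Hessian there is diagonal and positive. By dominated convergence, the ratio $\alpha/\beta$ varies continuously from $1$ to $\rho_*$ as $\vartheta$ runs through $[0,1]$.

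It remains to check the boundary behaviour. The derivative $\phi_t=\xi/t$ is unbounded at both ends of $(-\alpha,\beta)$, so $\phi_{tt}$ is unbounded there. Self-concordance makes $\phi_{tt}^{-1/2}$ a $1$-Lipschitz function. Hence $\phi_{tt}$ is at least the inverse square of the distance to either end, and $\phi\to+\infty$ at both ends. As $\phi\ge\phi(0)$, the logarithmic terms give the blow-up when some $x_i\to0$. The same holds for the lift, because $\Delta/z\le2x$ stays bounded near each boundary point.

For the data \eqref{eq:data} we have $\lambda/a_1>\mu$, and so
\[
N=\lambda\mu\Big(\frac1{1+\mu\xi}-\frac1{1+\lambda\xi/a_1}\Big)>0.
\]
Thus $\rho_*<1$ by \eqref{eq:ratio}. This proves Theorem~\ref{th:3}, and also Theorem~\ref{th:2} for $\max\lambda_i<\frac12$.

\paragraph{The exponent $\frac12$.}
Let $n\ge3$ and $\lambda_1=\frac12$. Approximate $\bl$ by vectors with all entries below $\frac12$, and take a limit point $(p,c)$ of the corresponding solutions of \eqref{eq:crit}. It satisfies $(\sum_{i>1}p_i)^2=\sum_{i>1}p_i^2$. So some $p_i$ vanishes, $c=0$, and $p$ is a vertex. By \eqref{eq:crit} the entries of the approximating $p$ are ordered as the exponents, so $p=(1,0,\dots,0)$.

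For $\xi>0$ the functions \eqref{eq:sstar} converge, together with their derivatives, to
\[
s_*=\frac{N\sqrt\xi}{\sqrt{J(J^2-N^2)}},\qquad N=\sum_{i>1}y_i-y_1,\qquad J=\sum_{i\ge1}y_i.
\]
Here $|N|<J$ and $N(0)=0$, so $s_*\in C^1[0,\infty)$. The self-concordance inequality for \eqref{eq:linear} passes to the limit. Formula \eqref{eq:ratio} gives
\[
\log\frac\beta\alpha=\int_0^\infty\frac N\xi\,d\xi=-\sum_{i>1}\lambda_i\log(2\lambda_i).
\]
The functions $\vartheta s_*$ again cover $[\rho_*,1]$. This completes the proof of Theorem~\ref{th:2}.

\section{Comparison with the Canonical Barrier}

\begin{corollary}
If a multiple of the canonical barrier on $K^N_{1,\rho}$ is a barrier with parameter $\nu\le4$, then
\[
(\nu-1)(4-\nu)^2\le\rho\,(3\nu-4)^2.
\]
If $\rho<1$, then no multiple of the canonical barrier is optimal on $K^N_{1,\rho}$, or on a four-dimensional cone for which equality holds in Theorem~\ref{th:2} or \ref{th:3}.
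\end{corollary}
\begin{proof}
For such a multiple, $\log\det F''$ is an affine function of $F$. So $C(v,\cdot,\cdot)$ is trace-free for $v\perp X$. Also $C(v,X,X)=0$. In $\mathbb R^4$ we can sum \eqref{eq:max} over two orthonormal vectors $u$, which gives $2A/\nu\le C(v,\hat v,\hat v)\le\kappa|v|$. This halves the bound \eqref{eq:theta}. Now \eqref{eq:cot} gives the displayed inequality, and also $\nu>\nu_*(\rho)$ when $\rho<1$.

On the power cone, the canonical barrier has the form \eqref{eq:ansatz} with $a_i=1+\lambda_i$ \cite{Source}. If a multiple has parameter $3$, then Section~\ref{sec:lowpower} gives $\ip Xe=0$, that is, $\phi_t(0)=0$. The reduced ODE is invariant under $t\mapsto-t$. It is regular, since the coefficient of $\phi_{tt}$ in $\det F''$ is positive. Hence $\phi$ is even and $\rho=1$.

On the mixed-power cone with $\gamma\ne1$, the canonical barrier restricted to $y=0$ has the form \eqref{eq:ansatz} with $a_1/a_2=(3+2\lambda)/(3+2\mu)$ \cite{Source}. Section~\ref{sec:lowmixed} requires $a_1/a_2=(1+\lambda)/(1+\mu)$. These values differ. \qed
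\end{proof}

For instance, on $K^N_{1,\rho}$ with $\rho=3/32$ the optimal parameter is $5/2$, while the canonical barrier needs more than $2.94$. As $\rho\to0$, the best parameter of the canonical barrier tends to $4$, while the optimum stays below $3$.

\section{Conclusion}

We proved a lower bound on the barrier parameter of the cones \eqref{eq:cone} in terms of $\alpha/\beta$ alone. It is attained for every ratio over a Lorentz base. For the asymmetric power and mixed-power cones we determined exactly when the parameters $n$ and $3/(1+\mu)$ are possible. The optimal barriers are given by one-dimensional quadratures, and those in $\mathbb R^4$ improve on the canonical barrier whenever $\alpha\ne\beta$.

Below the thresholds, and for $n\ge3$ with an exponent above $\frac12$, we proved that the optimal parameter is strictly larger than these values. Its exact value in those cases is not determined here.

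\end{document}
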